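# Minimax Rates for the Maximum Separation Subspace When Sufficiency Is Not Assumed

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural $q$-dimensional view of two classes is the projection that maximizes a distance between their distributions. When $q$ is below the structural dimension, this projection is not sufficient, and the rate theory of index models does not apply. We study how accurately it can be estimated from $n$ observations per class. The ambient dimension is fixed, the Hölder smoothness $s$ is known, and the separation is assumed to fall at least quadratically away from its maximizer.

If the class densities relative to the standard normal law are $s$-smooth and bounded away from zero, we find the minimax rate up to constants for every $s$, every $q$ and every smooth $f$-divergence. The rate has three regimes, and it is $n^{-1/2}$ exactly when $s\ge 1+q/4$.

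If the densities have bounded support and may vanish, the rate depends on the distance. Under the Hellinger distance, root-$n$ estimation is impossible for every $s$, and the minimax exponent is $s/\{4(s+q)\}$ for $s\le4$. At $s=2$, Le Cam's distance doubles this exponent to $1/(q+2)$, and no smooth $f$-divergence has a larger one.

**Keywords:** Hellinger distance; integral functionals; maximum separation subspace; minimax rate; projection pursuit; sufficient dimension reduction.

## 1. Introduction

### 1.1 Maximum separation subspace

Let $\mathbf X\in\mathbb R^p$ be a predictor and $Y\in\{1,2\}$ a class label. Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a matrix $\mathbf B$ with few columns such that

$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf B^T\mathbf X. \tag{1.1}$$

Zhang, Mai and Zou (2020) recast this search as the maximization of a distance between the two class distributions of $\mathbf B^T\mathbf X$. The structural dimension $d$ is the first dimension in which no separation is lost, and the maximizer in that dimension is their maximum separation subspace (MASES).

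For the squared Hellinger distance, they established consistency of a kernel estimator when the projected densities and their Hessians are bounded, which are their Conditions (C1) and (C2). They conjectured that convergence is typically slower than root-$n$, and that other assumptions or other distances could restore the root-$n$ rate.

### 1.2 Separation without sufficiency

Unlike (1.1), the maximization is meaningful in every dimension. This matters for visualization, where the dimension is dictated by the plot and (1.1) need not hold.

**Definition 1** *For $1\le q<p$, a $q$-dimensional MASES is a $q$-dimensional subspace $\mathcal S_*$ that maximizes the distance between the projected class distributions.*

For $q=d$ this is the original MASES. The root-$n$ theory of dimension reduction assumes an exact index model (Ichimura, 1993; Klein and Spady, 1993; Dalalyan et al., 2008; Ma and Zhu, 2013), so it does not cover $q<d$.

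Definition 1 is a supervised form of projection pursuit (Friedman and Tukey, 1974; Huber, 1985; Zhu and Hastie, 2003). In that literature, Hall (1989) obtained root-$n$ estimators of one direction for polynomial-based indices under regularity conditions, and Touboul (2009) studied divergence indices. Chen and Kortje (2024) considered normal classes. We know of no earlier nonparametric minimax rate for the maximizer of a divergence index without an exact index model.

### 1.3 Our contributions and other related works

We answer the rate question for the $q$-dimensional MASES under a quadratic identifiability condition, in the two models of Section 2.2. At the smoothness $s=2$ of Condition (C1), the minimax error is $n^{-e+o(1)}$ with the following exponents.

| Class densities | Distance | Exponent $e$ |
|---|---|---|
| Bounded support, may vanish | Hellinger | $1/(2q+4)$ |
| Bounded support, may vanish | Le Cam, optimal among smooth divergences | $1/(q+2)$ |
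| Comparable to the standard normal density | Any smooth divergence | $\min\{1/2,\ 6/(q+8)\}$ |

Thus, when sufficiency is not assumed, the conjectured slow rate occurs already for $q=1$ and affects every estimator. Changing the distance helps but cannot give root-$n$. Positivity gives root-$n$ exactly for $q\le4$. Our lower bounds do not apply to the smaller model in which (1.1) is known to hold.

For a fixed projection, the separation is an integral functional. The rates for smooth functionals are classical (Bickel and Ritov, 1988; Birgé and Massart, 1995), and Krishnamurthy et al. (2014) treat divergences. These rates do not determine the rate of the maximizer, which depends on how the error varies between projections. We supply two facts about this variation. First, for positive densities the separation is twice as smooth in the subspace as the densities are in $\mathbf x$. Second, an undetectable ridge perturbation creates a narrow peak in the separation, which can move the maximizer while preserving identifiability.

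Several tools are borrowed. Cubic bias correction is due to Kerkyacharian and Picard (1996); see also Tchetgen et al. (2008). We use twicing kernels as in Newey et al. (2004), and the dyadic telescoping of Meyer (1981). The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999). Han et al. (2020) showed, for entropy, that small densities slow down functional estimation.

Section 2 defines the models and Section 3 states the rates. Section 4 constructs the estimators, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. MASES of a Prescribed Dimension

### 2.1 General definition

Let $\mathcal G$ be the Grassmannian of $q$-dimensional subspaces of $\mathbb R^p$. Write $\mathbf P_{\mathcal S}$ for the projection onto $\mathcal S$, and $\|\mathcal S-\mathcal S'\|=\|\mathbf P_{\mathcal S}-\mathbf P_{\mathcal S'}\|_F$. Let $f_k$ be the density of $\mathbf X$ in class $k$. For an orthonormal basis $\mathbf B$ of $\mathcal S$, let $f_{k,\mathbf B}$ be the density of $\mathbf B^T\mathbf X$ in that class.

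A *smooth divergence* is given by $\varphi\in C^\infty(0,\infty)$ with $\varphi(1)=0$ and $\varphi''>0$. Its separation is

$$\mathcal D(\mathcal S)=\int\Phi(f_{1,\mathbf B},f_{2,\mathbf B}),\qquad \Phi(y_1,y_2)=y_2\,\varphi(y_1/y_2),$$

with the usual limiting conventions at zero. Examples are the squared Hellinger distance, $\varphi(x)=(\sqrt x-1)^2/2$, the symmetric Kullback–Leibler distance, $\varphi(x)=(x-1)\log x$, and Le Cam's distance, $\varphi(x)=(x-1)^2/\{2(x+1)\}$.

We assume throughout that $\mathcal D(\mathcal S_*)<\infty$ and

$$\mathcal D(\mathcal S_*)-\mathcal D(\mathcal S)\ge\kappa\|\mathcal S-\mathcal S_*\|^2\quad\text{for all }\mathcal S\in\mathcal G. \tag{2.1}$$

Both $\mathcal S_*$ and (2.1) refer to the divergence being used.

For local calculations, split $\mathbf X=(\mathbf U,\mathbf V)\in\mathbb R^q\times\mathbb R^{p-q}$. A matrix $\Theta\in\mathbb R^{q\times(p-q)}$ represents the subspace $\mathcal S_\Theta$ of the reduction $\mathbf U+\Theta\mathbf V$. These coordinates and their rotations are our *charts*. On bounded sets, the Frobenius norm $|\Theta-\Theta'|$ is equivalent to $\|\mathcal S_\Theta-\mathcal S_{\Theta'}\|$.

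### 2.2 Two models

For $s>0$, the Hölder norm $\|g\|_s$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants of exponent $s+1-\lceil s\rceil$ of the highest ones. Let $\gamma_p$ be the standard normal density. We consider pairs $(f_1,f_2)$ that satisfy (2.1) and one of the following conditions.

- **Model $\mathcal P_+(s)$.** The ratios $g_k=f_k/\gamma_p$ satisfy $\|g_k\|_s\le L$ and $g_k\ge1/L$.
- **Model $\mathcal P_0(s)$.** The densities satisfy $\|f_k\|_s\le L$ on $\mathbb R^p$ and vanish outside the unit ball.

The first is a form of positivity that every projection inherits. The second, at $s=2$, implies Conditions (C1) and (C2), with the Hessian understood almost everywhere.

We observe $n$ independent draws from each class. The minimax risk is

$$\mathcal R_n(\mathcal P)=\inf_{\widehat{\mathcal S}}\ \sup_{(f_1,f_2)\in\mathcal P}\mathrm E\|\widehat{\mathcal S}-\mathcal S_*\|.$$

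All results are for large $n$, with constants depending on $p,q,s,\varphi,L,\kappa$. Upper bounds hold for all $L$ and $\kappa$. Lower bounds hold for $L\ge L_0$ and $\kappa\le\kappa_0$, where $L_0,\kappa_0>0$ depend only on $p,q,s,\varphi$. We assume these two inequalities in Section 3.

## 3. Minimax Rates under the Two Models

### 3.1 Positive densities

**Theorem 1** *For every smooth divergence and all $s>0$ and $1\le q<p$, we have $\mathcal R_n\{\mathcal P_+(s)\}\asymp r_n$, where*

$$r_n=\begin{cases}(\sqrt{\log n}/n)^{2s/(4s+q)},&0<s<1,\\[2pt] n^{-(4s-2)/(4s+q)},&1\le s<1+q/4,\\[2pt] n^{-1/2},&s\ge1+q/4.\end{cases}$$

The three regimes have a common explanation. An oscillation of wavelength $h$ and amplitude $h^s$ along a subspace adds a peak of height $h^{2s}$ and width $h$ to the separation. The peak can be hidden when $h$ is of order $n^{-2/(4s+q)}$.

For $s\ge1$, its slope shifts the maximizer by $h^{2s-1}$, which competes with $n^{-1/2}$. For $s<1$, the peak captures the maximizer from a distance $h^s$. It can then be placed in polynomially many positions, which produces the logarithm.

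The same rate limits inference even when the reduction happens to be sufficient.

**Corollary 1** *In the setting of Theorem 1, there is an infinitely differentiable pair in $\mathcal P_+(s)$, satisfying (1.1) at $\mathcal S_*$, with the following property. Any confidence set for $\mathcal S_*$ with coverage at least $0.9$ throughout $\mathcal P_+(s)$ has diameter at least $cr_n$ with probability at least $1/2$ under this pair.*

### 3.2 Hellinger distance and densities that may vanish

**Theorem 2** *Under the squared Hellinger distance, $\mathcal R_n\{\mathcal P_0(s)\}\le Cn^{-s/\{4(s+q)\}}$ for every $s>0$. Conversely, for every $\varepsilon>0$,*

$$\mathcal R_n\{\mathcal P_0(s)\}\ge\begin{cases}c\,n^{-s/\{4(s+q)\}}/\log n,&s<4,\\[2pt] c_\varepsilon\, n^{-(s-2)/\{2(s+q)\}-\varepsilon},&s\ge4.\end{cases}$$

*Hence the minimax exponent is $s/\{4(s+q)\}$ for $s\le4$, and root-$n$ estimation is impossible for every $s$ and $q$.*

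At $s=2$, the rate is $n^{-1/6}$ for a direction and $n^{-1/8}$ for a plane, up to a logarithm. The cause is the square root in the distance: a region where one density has size $h^s$ contributes $h^{s/2}$ to the separation.

### 3.3 Choice of the distance

**Theorem 3** *For every smooth divergence and every $\varepsilon>0$,*

$$\mathcal R_n\{\mathcal P_0(2)\}\ge c_\varepsilon\,n^{-1/(q+2)-\varepsilon}.$$

*Under Le Cam's distance, $\mathcal R_n\{\mathcal P_0(2)\}\le Cn^{-1/(q+2)}$.*

In the worst case, locating the Hellinger-optimal view to a given accuracy therefore takes about the square of the sample size needed for the Le Cam-optimal view.

## 4. Estimation

### 4.1 Two properties of the objective function

The first property is the doubling of smoothness. The decomposition below says that $\mathcal D$ has Hölder–Zygmund smoothness $2s$.

**Proposition 1** *In $\mathcal P_+(s)$, on any bounded part of a chart, $\mathcal D=\sum_{j\ge0}E_j$ with $|\partial^\alpha E_j|\le C_\alpha2^{j(|\alpha|-2s)}$ for every multi-index $\alpha$.*

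The second property is that $\mathcal D(\mathcal S)$ can be estimated up to an explicit linear term and a second-order remainder. Split each sample into four parts of size $\lfloor n/4\rfloor$, numbered $0,\dots,3$. Let $\mathbb P_k$ be the empirical law of part 1 of class $k$, and let $P_k$ be its true law. With $g=(g_1,g_2)$ and $\mathbf Z\sim N(0,\mathbf I_p)$, put

$$\mathrm{IF}_{k,\mathcal S}(\mathbf x)=\partial_k\Phi\big[\mathrm E\,g\{\mathbf P_{\mathcal S}\mathbf x+(\mathbf I-\mathbf P_{\mathcal S})\mathbf Z\}\big],\qquad \mathbb L(\mathcal S)=\sum_{k=1}^2(\mathbb P_k-P_k)\mathrm{IF}_{k,\mathcal S}.$$

**Proposition 2** *For $2\le m\le\log n$ there is an estimator $\widehat{\mathcal D}(\mathbf B)$, jointly measurable in $\mathbf B$ and the data, such that*

$$\widehat{\mathcal D}(\mathbf B)=\mathcal D(\mathcal S)+\mathbb L(\mathcal S)+R(\mathbf B),\qquad \{\mathrm E|R(\mathbf B)|^m\}^{1/m}\le C(\sqrt m/n)^{4s/(4s+q)},$$

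*where $\mathcal S=\mathrm{span}(\mathbf B)$. The bound is uniform over $m$, $\mathbf B$ and $\mathcal P_+(s)$.*

The estimator is a third-order Taylor correction of a pilot estimate, with bandwidths that widen in the tails. It is constructed in the proof.

### 4.2 Estimation procedure

In $\mathcal P_+(s)$ with $s<1$, take $m=\log n$ and maximize $\widehat{\mathcal D}$ over an $n^{-1/s}$-net of $\mathcal G$ of polynomial size.

For $s\ge1$, we smooth the objective itself. Put $D=q(p-q)$, $m=4D$ and $h=n^{-2/(4s+q)}$. Let $\widetilde K$ be a smooth kernel supported in the unit ball of $\mathbb R^D$, with integral one and vanishing moments of orders $1,\dots,2\lfloor s\rfloor+1$. Fix finitely many charts, a continuous orthonormal basis in each, and a subordinate smooth partition of unity $\{\chi_i\}$ with compact supports. Our estimator maximizes

$$\widetilde{\mathcal D}=\sum_i\chi_i\cdot(\widetilde K_h*\widehat{\mathcal D}), \tag{4.1}$$

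where the $i$th convolution has bandwidth $h$ and is taken in the $i$th chart.

In $\mathcal P_0(s)$, we estimate the projected densities by maximum likelihood over a finite sieve. For Theorem 2 we plug them into the Hellinger distance. For Theorem 3 we evaluate a variational formula for Le Cam's distance on held-out data.

## 5. Discussion

The maximum separation criterion defines a target whether or not a sufficient reduction exists. Our results show that the cost of estimating it is governed by the dimension of the view, by the smoothness and, when densities can vanish, by the distance. The ambient dimension enters only through the constants.

The Hellinger exponent in $\mathcal P_0(s)$ remains open for $s>4$, where the bounds of Theorem 2 differ. Our estimators use the smoothness parameters and a global search, and we have not addressed adaptation or efficient computation. The total variation distance is not a smooth divergence and is not covered.

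## Appendix A. Proofs and Technical Details

The constants $c,C>0$ may change from line to line. Write $\Psi_h=h^{-q}\Psi(\cdot/h)$. If $\Psi\in C_c^\infty(\mathbb R^q)$ annihilates polynomials of degree below $r$, then $\Psi$ is a sum of $r$th derivatives of functions in $C_c^\infty$, and Taylor's formula gives

$$|\Psi_h*g|\le Ch^{\min(r,s)}\|g\|_s. \tag{A.1}$$

Only the local Hölder norm is needed here. Put $\bar s=\lfloor s\rfloor+1$. Fix an even smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,2\bar s-1$.

### Proof for Proposition 1

A rotation changes $L$ only by a constant factor, so we use the chart $\mathbf U+\Theta\mathbf V$. Let $w(\Theta,\cdot)$ be the $N(0,\mathbf I+\Theta\Theta^T)$ density. For $f=(f_1,f_2)$ and a multi-index $e$, put

$$G_e(\Theta,u)=\frac1{w(\Theta,u)}\int v^ef(u-\Theta v,v)\,dv,\qquad G=G_0.$$

Then $\mathcal D=\int w\,\Phi(G)\,du$.

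Call a function *tame* if its Hölder norm in $u$, on the unit ball around $u_0$, is bounded by a polynomial in $|u_0|$, uniformly for bounded $\Theta$. The function $G_e$ is the conditional mean of $\mathbf V^eg(\mathbf U,\mathbf V)$ given $\mathbf U+\Theta\mathbf V=u$, under the standard normal law. This conditional law is a normal law translated linearly in $u$. Hence $G_e$ is tame. Also, $G$ has bounded Hölder norm in $u$ and takes values in $[1/L,L]^2$.

In the sense of distributions, $\partial_{\Theta_{il}}(wG_e)=-\partial_{u_i}(wG_{e+e_l})$, where $e_l$ is the $l$th unit multi-index. The derivatives of $\log w$ are polynomials in $u$. By induction and Leibniz's rule, every derivative $\partial^\alpha G$ in $(\Theta,u)$ is a finite sum of $u$-derivatives of order at most $|\alpha|$ of tame functions.

Let $G^j=K_{2^{-j}}*G$, with convolution in $u$. Write $K_{1/2}-K=\sum_{|\beta|=\bar s}\partial^\beta\Psi^\beta$, where each $\Psi^\beta$ annihilates polynomials of degree below $\bar s$. Up to polynomial factors in $|u|$, (A.1) gives

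$$|\partial^\alpha G^j|\le C2^{j(|\alpha|-s)_+},\qquad|\partial^\alpha(\Psi^\beta_{2^{-j}}*G)|\le C2^{j(|\alpha|-s)}. \tag{A.2}$$

Fix $j_0\ge1$ so that $G^j\in[1/(2L),2L]^2$ for $j\ge j_0$. Take $E_0=\int w\Phi(G^{j_0})$ and $E_j=0$ for $0<j<j_0$. For $j\ge j_0$, take

$$E_j=\int w\{\Phi(G^{j+1})-\Phi(G^j)\}=(-2^{-j})^{\bar s}\sum_{|\beta|=\bar s}\int\partial_u^\beta A_j\cdot(\Psi^\beta_{2^{-j}}*G),$$

where $A_j=w\int_0^1\nabla\Phi\{G^j+t(G^{j+1}-G^j)\}\,dt$. The second equality is integration by parts.

Since $\sum_i(x_i-s)_+\le(\sum_ix_i-s)_+$ for $x_i\ge0$, the chain rule and (A.2) give $|\partial^\alpha A_j|\le C2^{j(|\alpha|-s)_+}w$, again up to a polynomial factor. In $\partial^\alpha E_j$, the factor $A_j$ always carries at least $\bar s>s$ derivatives. Each term is therefore at most $C2^{-j\bar s}2^{j(\bar s+|\alpha|-2s)}$, as required. ∎

### Proof for Proposition 2

We first treat one region. Let $\mathbb B_r$ be the centered ball of radius $r$ in $\mathbb R^q$.

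**Lemma 1** *Let $F=(F_1,F_2)$ have bounded Hölder norm and be bounded away from zero on $\mathbb B_3$. Let $\omega$ be a known function with bounded Hölder norm, supported in $\mathbb B_1$. Let $n^{c}\le N\le n$. Suppose we observe independent random measures $\nu_k^{i}$, for $k=1,2$ and $i=0,\dots,3$. Each is $N^{-1}$ times the counting measure of at most $n$ independent points, and has mean density $F_k$ on $\mathbb B_3$. Then, for $2\le m\le\log n$, some estimator $\widehat I$ satisfies*

$$\Big\|\widehat I-\int\omega\Phi(F)-\sum_k\int\omega\,\partial_k\Phi(F)\,(d\nu_k^1-F_k\,dt)\Big\|_{L^m}\le Ch^{2s},\qquad h=(\sqrt m/N)^{2/(4s+q)}.$$

**Proof** Every statistic below is bounded by a power of $n$. Events of probability at most $n^Ce^{-\log^3n}$ are therefore negligible in $L^m$, and we discard them. The symbol $N^{o(1)}$ stands for a power of $\log n$.

*Noise bounds.* Let $z=\chi(\nu_k^i-F_k\,dt)$, with $\chi$ bounded and supported in $\mathbb B_3$. Fix $\Psi\in C_c^\infty$ and $n^{-C}\le\tau\le1$, and put $\lambda=\tau^{-q}/N$. Then

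$$\|\Psi_\tau*z\|_\infty\le N^{o(1)}(\sqrt\lambda+\lambda),\qquad\|\Psi_\tau*z\|_2\le C\sqrt\lambda+N^{-1/2+o(1)}. \tag{A.3}$$

The first bound is Bernstein's inequality on a grid of polynomial size.

The second follows from Talagrand's inequality (Bousquet, 2002). It states that a sum of independent centered Hilbert vectors, with norms at most $b$ and total weak variance $\sigma^2$, has norm at most twice its expected norm plus $C(\sigma\sqrt t+bt)$, with probability at least $1-e^{-t}$. Here the expected norm is $O(\sqrt\lambda)$, $\sigma^2=O(1/N)$ and $b=O(\sqrt{\lambda/N})$.

For a fixed function $\phi$, Bernstein's inequality also gives

$$\Big\|\int\phi\,dz\Big\|_{L^m}\le C\big(\sqrt{m/N}\,\|\phi\|_2+m\|\phi\|_\infty/N\big). \tag{A.4}$$

Let $z'$ be an independent noise measure of the same kind, and suppose $\tau^{-q}\le N^{2-c}$. Conditioning on $z$ and combining (A.3) with (A.4) yields

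$$\Big\|\int\phi\,(\Psi_\tau*z)\,dz'\Big\|_{L^m}\le C\|\phi\|_\infty\,\frac{\sqrt m\,\tau^{-q/2}+N^{o(1)}}N. \tag{A.5}$$

By Young's inequality, (A.4) and (A.5) remain true if the last noise measure is convolved with a kernel of bounded $L^1$ norm.

*Expansion.* Form kernel estimates from $\nu^0_1,\nu^0_2$ with bandwidth $N^{-1/(2s+q)}$. Let $\widehat F$ be the nearest element, in the supremum norm on $\mathbb B_2$, of a fixed finite $N^{-1}$-net of the admissible functions $F$. By (A.1) and (A.3), its error on $\mathbb B_2$ is at most $e_N=N^{-s/(2s+q)+o(1)}$. We condition on $\widehat F$. Since $(4s+q)^2>8s(2s+q)$,

$$e_N^4+e_NN^{-1/2+o(1)}=o(h^{2s}). \tag{A.6}$$

Taylor's formula expresses $\int\omega\Phi(F)$ as $\int\omega\Phi(\widehat F)+O(e_N^4)$ plus finitely many terms of the forms $\int y_1$, $\int y_1y_2$ and $\int y_1y_2y_3$. Here $y_i=\chi_i(F_{k_i}-\widehat F_{k_i})$. The factor $\chi_1$ is $\omega$ times a Taylor coefficient of $\Phi$ at $\widehat F$. The factors $\chi_2=\chi_3$ are a smooth cutoff, equal to one on $\mathbb B_1$ and supported in $\mathbb B_2$. Thus $\|y_i\|_s\le C$ and $\|y_i\|_\infty\le Ce_N$.

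The measures $\widehat y_i=\chi_i(\nu^i_{k_i}-\widehat F_{k_i}dt)$ are observable. They equal $y_i+z_i$, with independent noise measures $z_i$. We estimate each Taylor term from them and add the results to $\int\omega\Phi(\widehat F)$.

*First order.* Use $\int d\widehat y_1$. By (A.4) and (A.6), the errors of these terms sum to the linear term in the lemma plus $o(h^{2s})$.

*Second order.* Use $\int\{(2K-K*K)_h*\widehat y_1\}\,d\widehat y_2$. Its bias is

$$-\int(y_1-K_h*y_1)(y_2-K_h*y_2)=O(h^{2s}).$$

The terms with one noise factor are covered by (A.4) and (A.6). By (A.5), the term with two is $O(\sqrt m\,h^{-q/2}/N)=O(h^{2s})$.

*Third order.* Put $\Delta_0=K$ and $\Delta_j=K_{2^{-j}}-K_{2^{1-j}}$. For a small fixed $\iota>0$, use

$$\sum_{2^{j_1+j_2+j_3}\le h^{-2-\iota}}\ \int\prod_{i=1}^3(\Delta_{j_i}*\widehat y_i).$$

By (A.1), the omitted triples cause a bias of at most $N^{o(1)}h^{(2+\iota)s}=o(h^{2s})$. There are $N^{o(1)}$ retained triples.

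Consider one of them, relabeled so that $j_1\le j_2\le j_3$. Write $2^{qj_i}=N^{x_i}$, $\eta=2q/(4s+q)<2$ and $\eta'=\eta(1+\iota/2)$. From $x_1\le x_2$ and $x_1+2x_2\le2\eta'$ we get

$$x_2\le\eta',\qquad x_1+x_2\le4\eta'/3,\qquad x_1+x_2/2\le\eta'.$$

Expand the product into signal and noise. Terms with one noise factor are again covered by (A.4) and (A.6). For two noise factors, apply (A.5) at the coarser of their scales, which gives $e_NN^{\eta'/2-1+o(1)}$. For three, apply (A.5) conditionally on $\phi=\Delta_{j_1}*z_1$ and use (A.3). This gives

$$\{N^{(x_1-1)/2}+N^{x_1-1}\}N^{x_2/2-1+o(1)}\le\{N^{2\eta'/3-1/2}+N^{\eta'-1}\}N^{-1+o(1)}.$$

Because $\eta<2$, for small $\iota$ both bounds are polynomially smaller than $N^{\eta/2-1}\le h^{2s}$. ∎

To prove the proposition, cover $\mathbb R^q$ with bounded overlap by balls with centers $u_l$ and radii $\tau_l=(1+|u_l|)^{-1}$. Take a subordinate partition of unity whose rescalings $\omega_l$ to $\mathbb B_1$ are uniformly smooth. Put $\pi_l=\tau_l^q\gamma_q(u_l)$. Then $\sum_l\pi_l^c<\infty$ for every $c>0$.

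The functions $F^l_k(t)=f_{k,\mathbf B}(u_l+\tau_lt)/\gamma_q(u_l)$ satisfy the conditions of Lemma 1 uniformly in $l$ and $\mathbf B$. The rescaled data provide the random measures, with $N=\lfloor n/4\rfloor\pi_l$. By homogeneity, $\mathcal D(\mathcal S)=\sum_l\pi_l\int\omega_l\Phi(F^l)$.

Let $\mu=4s/(4s+q)<1$, and choose $c'\in(0,1)$ with $(1-c')^2\ge\mu$. Define $\widehat{\mathcal D}=\sum_l\pi_l\widehat I_l$, summed over the balls with $\pi_l\ge n^{c'-1}$. The remainders from Lemma 1 add up to at most $C(\sqrt m/n)^\mu\sum_l\pi_l^{1-\mu}$.

The omitted balls have total mass at most $Cn^{-(1-c')^2}\le Cn^{-\mu}$. Since $\partial_k\Phi$ is homogeneous of degree zero, the linear terms of all balls sum to $\mathbb L(\mathcal S)$. By Bernstein's inequality, the omitted part of this sum has $L^m$ norm $O(\sqrt{mn^{-\mu-1}}+m/n)=O(n^{-\mu})$. ∎

### Lemmas for the lower bounds

We use the following standard reduction (Tsybakov, 2009, Section 2.7.4). Suppose two priors put mass $1-o(1)$ on parts of the model whose targets are at least $t$ apart. If the two mixture laws of the data have total variation distance at most $1/4$, then $\mathcal R_n\ge ct$.

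**Base pairs.** Let $\rho_0$ be a smooth radial density on $\mathbb R^{p-q}$, positive at zero and supported in $|v|\le1/2$. We start from $f_k^0(u,v)=\phi_k(u)\rho(v)$, for which $\mathcal S_0$ satisfies (1.1). The $\phi_k$ are smooth densities, with positive constant values $b_1,b_2$ on a neighborhood of a closed cube $Q$ away from the origin. There are three versions.

- **(B1)** Take $\rho=\gamma_{p-q}$ and $\phi_1=\lambda_0\phi_2$, with $\phi_2>0$ and $1/2\le\lambda_0\le2$. Require $b_1=b_2$, and $\phi_1=\phi_2=\gamma_q$ outside a compact set.
- **(B2)** This version is used only for the Hellinger distance. Take $\rho=\rho_0$ and $\phi_1=\{\delta+(1-\delta)\lambda_0\}\phi_2$. Here $\lambda_0$ is the 30th power of a smooth nonnegative function, it vanishes near $Q$, and $\lambda_0-1$ has compact support in $\{\phi_2>0\}$.
- **(B3)** Take $\rho=\rho_0$, $\phi_1=(1-\delta_1)\lambda_0\phi+\delta_1\chi$ and $\phi_2=(1-\delta_2)\phi+\delta_2\chi$. Here $\phi$ and $\chi$ are smooth densities with disjoint supports, and $\chi$ is constant near $Q$. Also $1/2\le\lambda_0\le2$, and $\lambda_0-1$ has compact support in $\{\phi>0\}$.

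In each version, $\lambda_0$ is smooth and equals $1+|u|^2$ near zero, where the density it multiplies is positive. In (B2) and (B3), all supports lie in $|u|\le1/2$, and the positive weights $\delta,\delta_1,\delta_2$ tend to zero with $n$. Everything else is fixed. Let $\mathcal D^0$ denote the separation of the base pair.

**Lemma 2** *Uniformly for large $n$, $\mathcal D^0(\mathcal S_0)-\mathcal D^0(\mathcal S)\ge c\|\mathcal S-\mathcal S_0\|^2$ on $\mathcal G$, and $\mathcal D^0$ has bounded derivatives up to order three near $\Theta=0$.*

**Proof** Let $x=(f_1^0/f_2^0)(\mathbf X)$, and let $y$ be its conditional mean given $\mathbf B^T\mathbf X$ in class 2. The loss of separation is the class 2 mean of

$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$

This quantity is nonnegative and increases as $y$ moves away from $x$. For $x\in[1/4,4]$, it is therefore at least $c(x-\bar y)^2$, where $\bar y$ is $y$ truncated to $[1/4,4]$.

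On a fixed small ball around the origin, $f_2^0\ge c$ and the likelihood ratio is a quadratic $P=c'+c''|u|^2$, with $c',c''$ near one. For a unit vector $e\perp\mathcal S$, the function $\bar y$ is constant along $e$. On that ball, the $L^2$ distance from a quadratic $P$ to the functions constant along $e$ is at least $c\|\partial_eP\|_2$. Indeed, these are two seminorms with the same kernel on a finite-dimensional space, and rotation makes the constant independent of $e$. Finally, $\|\partial_eP\|_2\asymp|\mathbf P_{\mathcal S_0}e|$, whose maximum over $e$ is $\|\mathbf P_{\mathcal S_0}-\mathbf P_{\mathcal S}\|_{op}$. This proves the first claim.

The projected densities are $F_k(\Theta,u)=\int\phi_k(u-\Theta v)\rho(v)\,dv$. In (B1), their ratios to $w$ are bounded above and below and have polynomially bounded derivatives, so we may differentiate under the integral.

In (B3), for small $\Theta$, the part coming from $\chi$ contributes a constant. In the other part, $F_1/F_2$ is constant outside a compact set on which both densities are bounded below.

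In (B2), $F_1=F_2$ outside a compact set on which $F_2\ge c$. Near that set, $|\partial^\alpha\phi_1|\le C\phi_1^{9/10}$ for $|\alpha|\le3$. Jensen's inequality transfers this bound to the derivatives of $F_1$ in $\Theta$. Hence $\sqrt{F_1}$ has bounded derivatives up to order three. ∎

In particular, $\Omega=-\nabla^2\mathcal D^0(0)$ has eigenvalues bounded above and away from zero.

**Ridge perturbations.** Fix an odd function $\psi\in C_c^\infty\{(-1/4,1/4)^q\}$, with $|\psi|\le1$ and $\psi=1$ on some open set. Take $M\asymp h^{-q}$ indices $j\in\mathbb Z^q$ with $hj\in Q$. For weights $|W_j|\le1$, put $\xi(t)=\sum_jW_j\psi(t-j)$. Keep $f_2=f_2^0$, and for $0<a<1$ set

$$f_1(u,v)=f_1^0(u,v)+ab_1\,\xi\{(u+\Theta_0v)/h\}\,\rho_0(v). \tag{A.7}$$

The added term has compact support, integral zero and Hölder norm $O(ab_1h^{-s})$. In (B2) and (B3), $f_1\ge(1-a)f_1^0$. In (B1) we will take $a\to0$. So the density conditions of the relevant model hold whenever $ab_1=O(h^s)$.

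In every application, $h\ge n^{-C}$, while $h$, $|\Theta_0|$ and $\|f_1-f_1^0\|_1$ are bounded by negative powers of $n$. Moreover,

$$\sup_{\mathcal G}|\mathcal D-\mathcal D^0|\le C\|f_1-f_1^0\|_1^{1/2}.$$

This follows from the Cauchy–Schwarz inequality in (B2), and from the two-sided bounds on the likelihood ratio otherwise. We can thus fix $c_0>0$ such that $h$, $|\Theta_0|$ and $\sup|\mathcal D-\mathcal D^0|$ are all $O(n^{-3c_0})$. Let $\mathcal U=\{|\Theta|\le n^{-c_0}\}$.

For $V\sim\rho_0$ and a matrix $T$, put $\xi^T(t)=\mathrm E\,\xi(t-TV)$, and define $\psi^T$ in the same way. The perturbation adds $ab_1\xi^T(u/h)$ to the density of $\mathbf U+\Theta\mathbf V$, where $T=(\Theta-\Theta_0)/h$. Since $\int\xi^T=0$, on $\mathcal U$ we have

$$\mathcal D(\Theta)=\mathcal D^0(\Theta)+A\,\Pi(T),\qquad\Pi(T)=\frac1M\int\Gamma(\xi^T). \tag{A.8}$$

Here $\Gamma(0)=\Gamma'(0)=0$, and

$$\Gamma''(x)=\frac{\varphi''\{(1+ax)b_1/b_2\}}{\varphi''(b_1/b_2)},\qquad A=Mh^q\,\frac{a^2b_1^2}{b_2}\,\varphi''(b_1/b_2).$$

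Formula (A.8) is exact in (B2) and (B3). In (B1), the projected base densities near $Q$ differ from constants only through the normal tail $|v|\ge cn^{c_0}$. The resulting error in (A.8), with two derivatives, is smaller than every power of $n$.

For the Hellinger distance, $\Gamma''(x)=(1+ax)^{-3/2}$ and $A\asymp a^2\sqrt{b_1b_2}$.

**Lemma 3** *Suppose $|\Gamma''|+|\Gamma'''|\le\Lambda$ on $[-1,1]$.*

1. *The derivatives of $\Pi$ up to order three are $O(\Lambda)$.*
2. *If $\Gamma''\ge1/3$ and $\sum W_j^2\ge M/4$, then $\Pi(0)-\Pi(T)\ge c\min(|T|^2,1)$. Consequently $\nabla\Pi(0)=0$, and $\nabla^2\Pi\preceq-c\mathbf I$ for $|T|\le c/\Lambda$.*
3. *If the $W_j$ are independent and centered, then with probability tending to one, $0\le\Pi(T)\le C\Lambda\sqrt{\log n/|T|}$ for all $1\le|T|\le1/h$.*

**Proof** Every $T$-derivative of $\xi^T$ of order at most three has supremum norm $O(1)$ and $L^1$ norm $O(M)$. This gives part 1.

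For part 2, let $V'$ be an independent copy of $V$. Strong convexity gives

$$\Pi(0)-\Pi(T)\ge\frac1{6M}\int\mathrm{var}\,\xi(t-TV)\,dt=\frac1{12M}\mathrm E\|\xi-\xi\{\cdot-T(V-V')\}\|_2^2.$$

The autocorrelation $\mathcal A$ of $\psi$ is supported in $(-1/2,1/2)^q$. It satisfies $\mathcal A(0)-|\mathcal A(y)|\ge c|y|^2$ on $[-1/2,1/2]^q$. This holds near zero because $\int\nabla\psi\otimes\nabla\psi$ is positive definite, and elsewhere by the strict Cauchy–Schwarz inequality.

If $y-y'\in\mathbb Z^q$ with $y'\in[-1/2,1/2]^q$, then $|\langle\xi,\xi(\cdot-y)\rangle|\le|\mathcal A(y')|\sum W_j^2$. Hence

$$\|\xi-\xi(\cdot-y)\|_2^2\ge cM\,\mathrm{dist}(y,\mathbb Z^q)^2.$$

Let $t$ be the largest row norm of $T$. By radial symmetry, the corresponding coordinate of $T(V-V')$ is distributed as $tZ$, for a fixed bounded variable $Z$ with a density. The function $\mathrm E\,\mathrm{dist}(tZ,\mathbb Z)^2$ is continuous and positive for $t>0$. It equals $t^2\mathrm EZ^2$ near zero and tends to $1/12$ at infinity. This proves the inequality in part 2, and the Hessian bound follows from part 1.

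For part 3, we have $\sum_j|\psi^T(t-j)|\le1$ and $\|\psi^T\|_\infty\le C/|T|$. Hoeffding's inequality on a polynomial grid of $(t,T)$ gives $\|\xi^T\|_\infty\le C\sqrt{\log n/|T|}$ uniformly. Now use $0\le\Gamma(x)\le\Lambda x^2/2$ and $\|\xi^T\|_1\le M$. ∎

**Lemma 4** *Under the preceding conventions, suppose $\mathcal D=\mathcal D^0+A\,\Pi_*\{(\Theta-\Theta_0)/h\}$ on $\mathcal U$. In either case below, (2.1) holds with a constant $\kappa_0$ determined by Lemma 2.*

1. *(Low peak.) Suppose the first two derivatives of $\Pi_*$ are bounded by a constant, and $A/h^2$ is below a sufficiently small constant. Then the maximizer is*
$$\Theta_*=(A/h)\{\Omega^{-1}\nabla\Pi_*(-\Theta_0/h)+O(A/h^2)\}.$$
2. *(High peak.) Suppose $A/h^2\ge n^c$. Let $\Pi$ satisfy parts 1 and 2 of Lemma 3 with $\Lambda\le(\log n)^C$, and let the first two derivatives of $\Pi_*-\Pi$ be $O(n^{-c})$ on $|T|\le1$. Suppose that $\Pi_*(0)-\Pi_*(T)\ge\Delta$ on the rest of $\mathcal U$, where $0<\Delta\le1$. If $h\le|\Theta_0|\le c_1\sqrt{A\Delta}$ for a sufficiently small constant $c_1$, then $|\Theta_*-\Theta_0|\le h$.*

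**Proof** In the first case, $\nabla^2\mathcal D\preceq-\Omega/2$ on $\mathcal U$, and $\nabla\mathcal D(0)=O(A/h)$. So there is an interior maximizer of size $O(A/h)$, with quadratic decrease on $\mathcal U$. Expanding the equation $\nabla\mathcal D(\Theta_*)=0$ around zero gives the formula.

In the second case, write $\mathcal D/A=\Pi+e$ on $|T|\le1$. The term $\mathcal D^0/A$ has $T$-gradient $O(h|\Theta_0|/A)$ and $T$-Hessian $O(h^2/A)$. Thus the first two derivatives of $e$ are $O(n^{-c})$, and

$$(\Pi+e)(0)-(\Pi+e)(T)\ge c|T|^2-O(n^{-c})|T|.$$

The maximizer $T_*$ over the unit ball therefore has norm $O(n^{-c})$. The decrease from $T_*$ is at least $c|T-T_*|^2$. This follows from strong concavity for $|T|\le c/\Lambda$, and from the last display for $c/\Lambda\le|T|\le1$. In the coordinate $\Theta$, the constant is multiplied by $A/h^2\ge1$. On the rest of $\mathcal U$,

$$\mathcal D(\Theta_*)-\mathcal D(\Theta)\ge\mathcal D(\Theta_0)-\mathcal D(\Theta)\ge A\Delta-C|\Theta_0|^2+c|\Theta|^2\ge c'|\Theta-\Theta_*|^2.$$

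In both cases, for $\mathcal S$ outside $\mathcal U$,

$$\mathcal D(\mathcal S_*)-\mathcal D(\mathcal S)\ge\mathcal D(\mathcal S_0)-\mathcal D(\mathcal S)\ge c\|\mathcal S-\mathcal S_0\|^2-O(n^{-3c_0})\ge c'\|\mathcal S-\mathcal S_*\|^2.\quad∎$$

**Moment matching.** In (B2) and (B3), the ratio $f_1/f_1^0$ is affine in $W_j$ on the support of the $j$th bump, which we call a cell. The cells are disjoint, and each has probability $O(b_1h^q)$. Consider two priors with independent weights whose moments agree below order $2\ell$. Their mixture likelihoods coincide unless some cell contains at least $2\ell$ observations. Their total variation distance is therefore at most

$$CM(Cnb_1h^q)^{2\ell}/(2\ell)!. \tag{A.9}$$

**Lemma 5** *Fix $\varepsilon>0$, put $h=n^{-1/(s+q)-\varepsilon}$, and fix a sufficiently large integer $\ell$. In (B2) or (B3), take $a=1/2$ and $b_1=c_2h^s$. Suppose that $\Gamma$ does not depend on $n$ or $c_2$, and that $\Gamma^{(2\ell)}(0)\ne0$. If $A/h^2$ is below a sufficiently small constant, then $\mathcal R_n\{\mathcal P_0(s)\}\ge cA/h$.*

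**Proof** For $|T|<1/4$, the translates $\psi^T(\cdot-j)$ have disjoint supports. Hence $\Pi(T)=M^{-1}\sum_jJ(W_j,T)$, where $J(x,T)=\int\Gamma(x\psi^T)$. The function

$$\partial_x^{2\ell}J(0,T)=\Gamma^{(2\ell)}(0)\int(\psi^T)^{2\ell}$$

is not constant in $T$, by the strict Jensen inequality. So for some $|T_0|<1/4$, a coordinate of $\nabla_TJ(\cdot,T_0)$ is not a polynomial of degree below $2\ell$.

By the Hahn–Banach theorem, some signed measure on $[-1,1]$ annihilates those polynomials but not that coordinate. Its normalized positive and negative parts are two laws with equal moments below order $2\ell$ and different means of $\nabla_TJ(\cdot,T_0)$.

Draw the weights independently from one law or the other, and put $\Theta_0=-hT_0$. Then $\nabla\Pi(T_0)$ converges in probability to two different vectors. By Lemma 4(1), the targets are at least $cA/h$ apart. Since $nb_1h^q=c_2n^{-\varepsilon(s+q)}$, the bound (A.9) tends to zero when $\ell$ is large. ∎

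### Proof for Theorem 1 and Corollary 1

Write $\widehat d=\|\widehat{\mathcal S}-\mathcal S_*\|$. The functions $\mathrm{IF}_{k,\mathcal S}$ are uniformly bounded, and their definition gives

$$|\mathrm{IF}_{k,\mathcal S}(\mathbf x)-\mathrm{IF}_{k,\mathcal S'}(\mathbf x)|\le C(1+|\mathbf x|)\|\mathcal S-\mathcal S'\|^{\min(s,1)}. \tag{A.10}$$

*Upper bound for $s<1$.* The net has polynomial size and $m=\log n$, so Proposition 2 gives $\mathrm E\max|R|\le Cr_n^2$ over the net. Since $\mathcal D$ is $s$-Hölder, the net point nearest to $\mathcal S_*$ loses $O(1/n)$ in separation.

Let $\mathbb M(t)$ be the supremum of $|\mathbb L(\mathcal S)-\mathbb L(\mathcal S_*)|$ over $\|\mathcal S-\mathcal S_*\|\le t$. For a finite-dimensional family satisfying (A.10), the bracketing maximal inequality gives $\mathrm E\,\mathbb M(t)\le Ct^s/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2).

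Because $4s(1-s)\le q$, we have $r_n^s/\sqrt n\le r_n^2$. Summing over $t=2^jr_n$ shows that $Z=\sup_{t\ge r_n}\mathbb M(t)/(r_nt)$ has bounded mean. By (2.1),

$$\kappa\widehat d^{\,2}\le C/n+2\max|R|+2Zr_n\max(\widehat d,r_n).$$

It follows that $\mathrm E\widehat d\le Cr_n$.

*Upper bound for $s\ge1$.* Here $r_n\asymp n^{-1/2}+h^{2s-1}$ and $r_n\le h$. By Proposition 1, for $i=0,1$,

$$|\nabla^i(\widetilde K_h*\mathcal D-\mathcal D)|\le C\sum_j2^{j(i-2s)}\min\{1,(2^jh)^{2\bar s}\}\le Ch^{2s-i}.$$

Since $\nabla\widetilde K$ integrates to zero, the supremum of $|\nabla\widetilde K_h*(\mathbb L+R)|$ over the ball of radius $h$ around $\Theta$ is at most

$$Ch^{-D-1}\int_{|\Theta'-\Theta|\le2h}\{|\mathbb L(\Theta')-\mathbb L(\Theta)|+|R(\Theta')|\}\,d\Theta'.$$

By (A.10) and the Marcinkiewicz–Zygmund inequality, the first term of the integrand has $L^m$ norm $O(h/\sqrt n)$. By Proposition 2, the second has $L^m$ norm $O(h^{2s})$. The display thus has $L^m$ norm $O(r_n)$. The supremum of the undifferentiated convolution is $O(n^{-1/2}+h^{2s})$ in the same way.

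Put $\mathcal E=\widetilde{\mathcal D}-\mathcal D$. We have shown that the supremum of $|\nabla\mathcal E|$ over any geodesic ball of radius $h$ has $L^m$ norm $O(r_n)$. The ball $\mathcal B_j$ of radius $2^jh$ around $\mathcal S_*$ is covered by $C2^{jD}$ such balls. As $m=4D$, the variable

$$Z=r_n^{-1}\sup_{j\ge0}2^{-j/2}\sup_{\mathcal B_j}|\nabla\mathcal E|$$

has $L^m$ norm at most $C\sum_j2^{-j/4}$. Integrating along a geodesic gives

$$\kappa\widehat d^{\,2}\le\mathcal E(\widehat{\mathcal S})-\mathcal E(\mathcal S_*)\le CZr_n\widehat d\max(1,\widehat d/h)^{1/2}.$$

Hence $\widehat d\le C(Zr_n+Z^2r_n^2/h)$, and $\mathrm E\widehat d\le Cr_n$.

*Lower bound $n^{-1/2}$.* Compare (B1) with a rotated copy whose target moves by $c/\sqrt n$. The ratios $g_k$ change by $O(c|\mathbf x|/\sqrt n)$, so the chi-square distance per observation is $O(c^2/n)$. A small $c$ suffices.

*A mixture bound.* In (B1), take $a=c_2h^s$ and independent uniform signs $W_j$. Then $A\asymp a^2$ and $\Lambda=O(1)$. Consider two perturbations $f_1,f_1'$, with directions $\Theta_0,\Theta_0'$ and independent sign vectors $W,W'$. We have

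$$\int f_1f_1'/f_1^0=1+\langle W,\Sigma W'\rangle,\qquad|\Sigma_{jj'}|\le Ca^2h^q\Pr\{|TV-j+j'|_\infty<1/2\},$$

where $T=(\Theta_0-\Theta_0')/h$. The absolute row and column sums of $\Sigma$ are $O(a^2h^q)$, and its entries are $O\{a^2h^q/(1+|T|)\}$.

For both choices of $h$ below, $n\|\Sigma\|_{op}\le C\sqrt{\log n}\,h^{q/2}\to0$. Replacing the signs by standard normal variables can only increase the exponential moment. Therefore

$$\mathrm E(1+\langle W,\Sigma W'\rangle)^n\le\mathrm E\,e^{n\langle W,\Sigma W'\rangle}\le\prod_i(1-n^2\sigma_i^2)^{-1/2}\le\exp\Big(\frac{Cn^2a^4h^q}{1+|T|}\Big), \tag{A.11}$$

where the $\sigma_i$ are the singular values of $\Sigma$. Averaged over the two directions, the left side is one plus the chi-square distance of the mixture from the base law.

*Lower bound for $s\ge1$.* Take $h=n^{-2/(4s+q)}$ and $\Theta_0=-hT_0$, with $T_0\ne0$ small and fixed. By Lemma 3(2), $|\nabla\Pi(T_0)|\ge c$ for all signs. For small $c_2$, Lemma 4(1) places every perturbation in the model, with $|\Theta_*|\ge ch^{2s-1}$. By (A.11), the chi-square distance is at most $e^{Cc_2^4}-1$, which is small.

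*Lower bound for $s<1$.* Take $h=(\sqrt{\log n}/n)^{2/(4s+q)}$. Lemma 4(2) applies with a constant $\Delta$. Put $t=c_1\sqrt{A\Delta}\asymp h^s$.

The shell $t/2\le|\Theta_0|\le t$ contains at least $n^{c_3}$ points at mutual distances at least $h\log^2n$, where $c_3>0$ does not depend on $c_2$. Draw $\Theta_0$ uniformly from these points. Every perturbation lies in the model and has $|\Theta_*|\ge t/2-h\ge cr_n$. By (A.11), one plus the chi-square distance is at most

$$n^{Cc_2^4-c_3}+e^{C/\log n},$$

which tends to one for small $c_2$. This completes the proof of Theorem 1.

For Corollary 1, note that each lower bound compares (B1) with a mixture whose targets are at least $cr_n$ from $\mathcal S_0$, at total variation distance at most $1/4$. Under (B1), the confidence set contains $\mathcal S_0$ with probability at least $0.9$. It contains a point at least $cr_n$ from $\mathcal S_0$ with probability at least $0.65$. Both events hold with probability at least $0.55$. ∎

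### Proof for Theorem 2

*Upper bound.* Put $\epsilon_n=n^{-s/\{2(s+q)\}}$. The projected densities have bounded Hölder norm and are supported in $\mathbb B_1$. They therefore have a supremum-norm $\epsilon_n^2$-net, consisting of densities, with log-cardinality $O(\epsilon_n^{-2q/s})=O(n\epsilon_n^2)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Add $\epsilon_n^2$ on $\mathbb B_1$ to each member of the net, and let $\widehat f_{k,\mathbf B}$ maximize the likelihood over the resulting functions. One of them dominates $F=f_{k,\mathbf B}$, so the maximal likelihood is at least that of $F$. By Markov's inequality, a given member $\bar f$ reaches the likelihood of $F$ with probability at most

$$\Big(\int\sqrt{\bar fF}\Big)^n\le\exp\Big\{Cn\epsilon_n^2-\frac n2\big\|\sqrt{\bar f}-\sqrt F\big\|_2^2\Big\}.$$

A union bound gives, with probability at least $1-e^{-n\epsilon_n^2}$,

$$\big\|\widehat f_{k,\mathbf B}^{\,1/2}-f_{k,\mathbf B}^{1/2}\big\|_2\le C\epsilon_n. \tag{A.12}$$

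The projected densities are Hölder continuous in $\mathbf B$, and hence so is $\mathcal D$. Some net of $\mathcal G$ of polynomial size therefore loses at most $\epsilon_n$ in separation. Maximize $1-\int(\widehat f_{1,\mathbf B}\widehat f_{2,\mathbf B})^{1/2}$ over this net. With probability $1-O(1/n)$, (A.12) holds at all its points, and (2.1) gives $\widehat d^{\,2}\le C\epsilon_n$.

*Lower bound for $s<4$.* Use (B2) with

$$h=n^{-1/(s+q)},\qquad b_1=h^s,\qquad\ell=\lceil\log n\rceil,\qquad a=1-\ell^{-2}.$$

Then $A\asymp h^{s/2}$, $\Gamma''\ge1/3$ and $\Lambda=O(\ell^5)$.

Let $\mu_\pm$ be the law of $\cos\vartheta$, where $\vartheta$ has density $(1\pm\cos2\ell\vartheta)/(2\pi)$ on $[0,2\pi]$. Both laws are symmetric and have variance $1/2$. Their moments of order $2i$ differ by $2\cdot4^{-i}\binom{2i}{i-\ell}$. This difference is nonnegative, vanishes for $i<\ell$, and is at least $c/\ell$ for $\ell^2\le i\le2\ell^2$.

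Since $\psi$ is odd, $\int\Gamma(x\psi)$ is an even power series in $x$. Its coefficient of $x^{2i}$ is positive and of order $i^{-3/2}a^{2i}\int\psi^{2i}$, with $\int\psi^{2i}\ge c$. Summing over $\ell^2\le i\le2\ell^2$ gives

$$\mathrm E_+\Pi(0)-\mathrm E_-\Pi(0)\ge c\ell^{-2}. \tag{A.13}$$

Add two perturbations of the form (A.7), on disjoint subcubes of $Q$ and with $M$ bumps each. Give them directions $\Theta_0$ and $-\Theta_0$. Under the first prior, their weights are independent with laws $\mu_+$ and $\mu_-$ respectively. Under the second prior, the laws are exchanged. Since $nb_1h^q=1$, the bound (A.9) tends to zero.

Consider the first prior. The two perturbations have disjoint projected supports throughout $\mathcal U$, so their peaks add:

$$\Pi_*(T)=\Pi_1(T)+\Pi_2(T+2\Theta_0/h).$$

Each $\Pi_i(0)$ is an average of $M\ge n^c$ independent bounded terms. By (A.13), with probability tending to one, $\Pi_1(0)-\Pi_2(0)\ge2\Delta$ for a deterministic $\Delta\asymp\ell^{-2}$, and the conclusions of Lemma 3 hold for both peaks.

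Choose $|\Theta_0|=c_1\sqrt{A\Delta}\asymp h^{s/4}/\ell$. Because $s<4$, both $A/h^2$ and $|\Theta_0|/h$ grow polynomially. At every $T$, one of the two peaks is evaluated at distance at least $|\Theta_0|/h$ from its center. By Lemma 3(3), that peak contributes $O(n^{-c})$. Hence, for $|T|\ge1$,

$$\Pi_*(T)\le\max\{\Pi_1(0)-c,\ \Pi_2(0)\}+O(n^{-c})\le\Pi_*(0)-\Delta.$$

On $|T|\le2$, the second peak is $O(n^{-c})$ and its third derivatives are $O(\ell^5)$. By interpolation, its first two derivatives are $O(n^{-c'})$ on $|T|\le1$.

Lemma 4(2) now shows that the pair lies in $\mathcal P_0(s)$, with maximizer within $h$ of $\Theta_0$. Under the second prior, the same argument puts the maximizer within $h$ of $-\Theta_0$. Therefore $\mathcal R_n\ge ch^{s/4}/\log n$.

*Lower bound for $s\ge4$.* Apply Lemma 5 to (B2). Here $\Gamma''(x)=(1+x/2)^{-3/2}$, so $\Gamma^{(2\ell)}(0)\ne0$. Also $A\asymp\sqrt{c_2}\,h^{s/2}$, so $A/h^2$ is small when $c_2$ is small. We obtain $\mathcal R_n\ge ch^{s/2-1}$, which is the claim after renaming $\varepsilon$. ∎

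### Proof for Theorem 3

*Lower bound.* Exchanging the classes replaces $\varphi(x)$ by $x\varphi(1/x)$. These cannot both be polynomials, since $\varphi''>0$. We may thus assume that $\varphi$ is not a polynomial.

Given $\ell$, choose $\lambda_*>0$ with $\varphi^{(2\ell)}(\lambda_*)\ne0$. Use (B3) with $b_1=c_2h^2$ and $b_2=b_1/\lambda_*$. Then $\Gamma$ is fixed, $\Gamma^{(2\ell)}(0)\ne0$ and $A\asymp c_2h^2$. For small $c_2$, Lemma 5 gives $\mathcal R_n\ge ch=cn^{-1/(q+2)-\varepsilon}$.

*Upper bound.* Now $\epsilon_n=n^{-1/(q+2)}$. For $y\in\mathbb R^2$, put $\Xi(y)=(y_1^2-y_2^2)/|y|^2$, with $\Xi(0)=0$. In polar coordinates $\Xi$ is the cosine of twice the angle, so

$$|y|\,|\Xi(y)-\Xi(y')|\le2|y-y'|. \tag{A.14}$$

Let $\theta_{\mathcal S}(\mathbf x)$ be $\Xi(f_{1,\mathbf B}^{1/2},f_{2,\mathbf B}^{1/2})$ evaluated at $\mathbf B^T\mathbf x$. Let $\|\cdot\|_P$ be the norm of $L^2(P_1+P_2)$. For any bounded function $\theta$ of $\mathbf B^T\mathbf x$, completing the square gives

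$$\Upsilon(\theta):=P_1(\theta-\theta^2/2)-P_2(\theta+\theta^2/2)=\mathcal D(\mathcal S)-\tfrac12\|\theta-\theta_{\mathcal S}\|_P^2.$$

Construct $\widehat\theta_{\mathcal S}$ from the estimators in (A.12), using half of each sample. By (A.14), $\|\widehat\theta_{\mathcal S}-\theta_{\mathcal S}\|_P\le C\epsilon_n$. Let $\widehat{\mathcal D}(\mathcal S)$ be the empirical version of $\Upsilon(\widehat\theta_{\mathcal S})$ on the other half.

A nonnegative function with Lipschitz gradient satisfies $|\nabla f|^2\le Cf$, so $\sqrt{f_k}$ is Lipschitz. The value $f_{k,\mathbf B}^{1/2}(\mathbf B^T\mathbf x)$ is the $L^2$ norm of $\sqrt{f_k}$ on $\mathbf x+\mathcal S^\perp$. Rotating one such affine space onto another shows that this value is Lipschitz in $\mathcal S$, uniformly for $|\mathbf x|\le1$.

Apply (A.14), with $y$ the vector of root densities at $\mathcal S_*$. The factor $|y|^{-2}$ cancels against the projected density of $P_1+P_2$, leaving an integral over $\mathbb B_1$. This gives

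$$\|\theta_{\mathcal S}-\theta_{\mathcal S_*}\|_P\le C\|\mathcal S-\mathcal S_*\|.$$

Let $Z$ be the error of the empirical version of $\Upsilon(\theta_{\mathcal S_*})$, which does not depend on $\mathcal S$. Apply Bernstein's inequality conditionally on the first half. With probability $1-O(1/n)$, at every point of a given net of polynomial size,

$$|\widehat{\mathcal D}(\mathcal S)-\mathcal D(\mathcal S)-Z|\le C\big\{\epsilon_n^2+(\epsilon_n+\|\mathcal S-\mathcal S_*\|)\sqrt{\log n/n}\big\}.$$

Choose the net so that its point nearest to $\mathcal S_*$ is within $\epsilon_n$ and loses at most $\epsilon_n^2$ in separation. Maximizing $\widehat{\mathcal D}$ over the net and using (2.1) gives $\kappa\widehat d^{\,2}\le C(\epsilon_n^2+\epsilon_n\widehat d)$. Hence $\mathrm E\widehat d\le C\epsilon_n$. ∎

## References

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

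L. Birgé and P. Massart. Estimation of integral functionals of a density. *The Annals of Statistics*, 23:11–29, 1995.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.

R. D. Cook. *Regression Graphics*. Wiley, 1998.

A. Dalalyan, A. Juditsky, and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9:1647–1678, 2008.

J. H. Friedman and J. W. Tukey. A projection pursuit algorithm for exploratory data analysis. *IEEE Transactions on Computers*, 23:881–890, 1974.

P. Hall. On polynomial-based projection indices for exploratory projection pursuit. *The Annals of Statistics*, 17:589–605, 1989.

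Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *The Annals of Statistics*, 48:3228–3250, 2020.

P. J. Huber. Projection pursuit. *The Annals of Statistics*, 13:435–475, 1985.

H. Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58:71–120, 1993.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics*, 24:485–507, 1996.

R. W. Klein and R. H. Spady. An efficient semiparametric estimator for binary response models. *Econometrica*, 61:387–421, 1993.

A. Krishnamurthy, K. Kandasamy, B. Póczos, and L. Wasserman. Nonparametric estimation of Rényi divergence and friends. In *ICML*, 2014.

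O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327, 1991.

Y. Ma and L. Zhu. Efficient estimation in sufficient dimension reduction. *The Annals of Statistics*, 41:250–268, 2013.

Y. Meyer. Remarques sur un théorème de J.-M. Bony. *Rendiconti del Circolo Matematico di Palermo*, Suppl. 1:1–20, 1981.

W. K. Newey, F. Hsieh, and J. M. Robins. Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, 72:947–962, 2004.

E. Tchetgen, L. Li, J. Robins, and A. van der Vaart. Minimax estimation of the integral of a power of a density. *Statistics & Probability Letters*, 78:3307–3311, 2008.

J. Touboul. Projection pursuit through $\Phi$-divergence minimisation. arXiv:0912.2883, 2009.

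A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

X. Zhang, Q. Mai, and H. Zou. The maximum separation subspace in sufficient dimension reduction with categorical response. *Journal of Machine Learning Research*, 21, 2020.

M. Zhu and T. J. Hastie. Feature extraction for nonparametric discriminant analysis. *Journal of Computational and Graphical Statistics*, 12:101–120, 2003.
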